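\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{thm}{\noindent{\bf Theorem}}
\newtheorem{dfn}{\noindent{\bf Definition}}
\newtheorem{rmk}{\noindent{\bf Remark}}

\title{\LARGE \bf A Short Proof of an LMI Condition for Local Input-to-State Stabilization of Uncertain Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Banderchuk, Coutinho and Camponogara on discrete-time polynomial systems with polytopic uncertainty and bounded additive inputs. The theorem states that any solution of a finite set of linear matrix inequalities (LMIs) yields a polynomial state feedback that makes the closed loop locally input-to-state stable and leaves an ellipsoid invariant. We obtain the inclusion of the ellipsoid in the state domain, and the dissipation inequality, by evaluating the LMIs at explicit vectors. A scalar recursion then gives both conclusions. No Schur complement, congruence transformation or Lyapunov stability lemma is invoked. A scalar example shows that the resulting input gain cannot be reduced by a universal factor.
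\end{abstract}

\section{INTRODUCTION}

A learning controller can be added safely to a feedback loop if a robust inner controller tolerates every bounded signal that the learning component may produce. For instance, \cite{BCC23} pairs a polynomial state feedback with an Echo State Network (ESN), and \cite{RSFF25} develops a two-layer scheme for plants modeled by recurrent neural networks. In \cite{BCC23}, the whole guarantee rests on one result, \cite[Theorem~1]{BCC23}: if certain linear matrix inequalities (LMIs) hold, then the closed loop is locally input-to-state stable (ISS) and has an invariant ellipsoid.

These LMIs draw on several established tools. Invariant ellipsoids and their inclusion in polytopes are treated in \cite{BEFB}, the slack matrix $G$ goes back to \cite{OBG99}, multipliers for algebraic constraints are developed in \cite{OS01}, and \cite{SCJ15} addresses local ISS design for quadratic systems. The proof in \cite{BCC23}, the only one of this theorem that we know of, transforms one block matrix inequality into the next. It uses a compression, a matrix bound on $G$, a congruence and two Schur complements. It also quotes two results: an inclusion test for ellipsoids from \cite{BEFB} and a Lyapunov lemma adapted from \cite{SCJ15}.

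In this paper, the LMIs are left as they are and their quadratic forms are evaluated directly. For the main LMI, the right vector is built from $G^{-1}x$ and $Q^{-1}x_+$, where $x$ and $x_+$ are consecutive states and $Q$ defines the ellipsoid. At that vector the LMI reads as the dissipation inequality, with a square to spare. The ingredients are classical. Evaluating an analysis LMI along a trajectory is common practice (see, e.g., \cite{VL22}), and the choice $Q^{-1}x_+$ reflects the conjugacy of the forms defined by $Q$ and $Q^{-1}$, whose role in Lyapunov theory is studied in \cite{GTHL06}. The theorem and the lifting by monomials are taken from \cite{BCC23}; our contribution is the shorter argument.

Section~\ref{sec:ps} sets out the class of systems, and Section~\ref{sec:ir} gives the stability notion and two elementary facts. The theorem is stated and proved in Section~\ref{sec:cd}. Section~\ref{sec:ie} works through an example, which the proof does not need, and Section~\ref{sec:cr} concludes.

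\vskip 2mm

\noindent {\bf Notation:} $\|\cdot\|$ is the Euclidean norm. For a sequence $x(k)$, $k \geq 0$, we write $x$ for $x(k)$, $x_+$ for $x(k+1)$, and $\|x\|_\infty$ for $\sup_k \|x(k)\|$. The operator $\col(\cdot)$ stacks its arguments in a column, $\otimes$ is the Kronecker product, and $\star$ marks a block determined by symmetry. To \emph{evaluate} a symmetric matrix $N$ at a vector $\zeta$ is to form $\zeta^T N \zeta$.

\section{PROBLEM STATEMENT} \label{sec:ps}

The plants studied in \cite{BCC23} have the form
\begin{equation} \label{eqn:sys}
x_+ = A(x,\theta)x + B_u(\theta)(u_1+u_2) + B_d(\theta)d ,
\end{equation}
see \cite[Eq.~(13)]{BCC23}. Here $x \in \bbr^{n_x}$ is the state, $\theta \in \Theta$ an uncertain parameter, $u_1 \in \bbr^{n_u}$ the robust control, $u_2 \in \bbr^{n_u}$ the ESN correction, and $d \in \bbr^{n_d}$ a disturbance. The standing assumptions of \cite{BCC23} amount to the following:

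\begin{itemize}
\item[A1)] $A$ is polynomial in $x$, and $A$, $B_u$, $B_d$ are affine in $\theta$.
\item[A2)] The state domain is a bounded polytope
\[
\mcx = \{x \in \bbr^{n_x} : h_i^T x \leq 1, \ i=1,\ldots,n_h\}.
\]
\item[A3)] $\Theta$ is a nonempty bounded polytope.
\item[A4)] $\|u_2\|^2 \leq 1/(2\eta_u^2)$ and $\|d\|^2 \leq 1/(2\eta_d^2)$ for given $\eta_u,\eta_d>0$.
\end{itemize}

Put $w = \col(\eta_u u_2, \eta_d d)$, $B_w = [\, B_u/\eta_u \;\; B_d/\eta_d \,]$ and $n_w = n_u+n_d$. Then $B_u u_2 + B_d d = B_w w$, and A4 gives
\[
w \in \mcw := \{ w \in \bbr^{n_w} : w^T w \leq 1 \}.
\]
The problem is to certify that a feedback $u_1 = K(x)x$ makes the loop locally ISS and keeps the state in an ellipsoid $\mcr \subset \mcx$ for every input with values in $\mcw$. The ESN enters only through the bound in A4.

\vskip 1mm

\begin{rmk}
In \cite[Eq.~(14)]{BCC23}, the scaling factors in $w$ and $B_w$ are the reciprocals of ours. The theorem concerns inputs $w \in \mcw$, and the proof below works for any $B_w$ that is affine in $\theta$, so it covers both conventions.
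\end{rmk}

\section{INSTRUMENTAL RESULTS} \label{sec:ir}

\subsection{Input-to-State Stability}

We use the same local notion as \cite[Definition~1]{BCC23}.

\begin{dfn}{(Local ISS \cite{SCJ15,JW01})} \label{dfn:iss}
A system $x_+ = f(x,w)$ is locally ISS if, for some $\varrho>0$, some $\alpha$ of class $\mathcal{K}$ and some $\beta$ of class $\mathcal{KL}$, every trajectory with $\|x(0)\| \leq \varrho$ and $\|w\|_\infty \leq \varrho$ satisfies
\[
\|x(k)\| \leq \beta(\|x(0)\|,k) + \alpha(\|w\|_\infty), \quad k \geq 0 .
\]
\end{dfn}

\vskip 1mm

We will only need $\alpha(r) = c_1 r$ and $\beta(r,k) = c_2 \rho^k r$, with $c_1,c_2>0$ and $0<\rho<1$.

\subsection{Quadratic Forms}

Let $Q=Q^T>0$ have extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$, and let $V(x) = x^T Q^{-1} x$. For all vectors $x$ and $z$,
\begin{gather}
2 z^T x - z^T Q z = V(x) - V(x-Qz) \leq V(x), \label{eqn:square} \\
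\|x\|^2/\lambda_{\max} \leq V(x) \leq \|x\|^2/\lambda_{\min} . \label{eqn:eig}
\end{gather}
The identity in \eqref{eqn:square} is the expansion of $V(x-Qz)$.

\section{CONTROL DESIGN} \label{sec:cd}

As in \cite{BCC23}, let $m(x)$ be the column of all monomials in $x$ of degrees $1$ to $q$, where $q$ is the degree of $A$. Write
\begin{equation} \label{eqn:Pi}
\begin{aligned}
\Pi(x) &= m(x) \otimes I_{n_x}, \\
A(x,\theta) &= A_0(\theta) + \Pi(x)^T A_1(\theta),
\end{aligned}
\end{equation}
with $A_0$ and $A_1$ affine in $\theta$. Let $\Omega_0$ and $\Omega_1$ be affine matrix functions of $x$ such that
\begin{equation} \label{eqn:Omega}
\Omega_0(x) + \Omega_1(x)\Pi(x) = 0 ,
\end{equation}
and set
\[
\Omega(x) = \begin{bmatrix}
\Omega_0(x) & \Omega_1(x) & 0 & 0 & 0 \\
0 & 0 & 0 & \Omega_0(x) & \Omega_1(x)
\end{bmatrix}.
\]
The gain $K(x) = K_0 + K_1\Pi(x)$ gives the closed loop
\begin{equation} \label{eqn:cls}
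x_+ = A x + B_u \big(K_0 + K_1\Pi(x)\big)x + B_w w ,
\end{equation}
where, from now on, the arguments of the plant matrices are omitted.

The next statement is \cite[Theorem~1]{BCC23}, with the ISS estimate made explicit. The further hypothesis of \cite{BCC23} that $\det\Omega_1(x)$ is a nonzero constant is not needed.

\vskip 1.5mm

\begin{thm} \label{thm:main}
Assume A1--A3, \eqref{eqn:Pi} and \eqref{eqn:Omega}, and fix $\mu \in (0,1)$. Let real matrices $Q=Q^T$, $G$, $M_0$, $M_1$ and $L$ satisfy
\begin{equation} \label{eqn:LMI1}
\begin{bmatrix} 1 & h_i^T Q \\ Q h_i & Q \end{bmatrix} > 0, \quad i=1,\ldots,n_h,
\end{equation}
and, at every vertex $(x,\theta)$ of $\mcx \times \Theta$,
\begin{multline} \label{eqn:LMI2}
\begin{bmatrix}
(1\!-\!\mu)(Q\!-\!G\!-\!G^T) & \star & \star & \star & \star \\
0 & 0 & \star & \star & \star \\
0 & 0 & -\mu I_{n_w} & \star & \star \\
A_0 G + B_u M_0 & B_u M_1 & B_w & -Q & \star \\
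A_1 G & 0 & 0 & 0 & 0
\end{bmatrix} \\
+ L\Omega(x) + \Omega(x)^T L^T < 0 .
\end{multline}
Then $Q>0$, $G$ is invertible, and the system \eqref{eqn:cls} with
\[
K_0 = M_0 G^{-1}, \ K_1 = M_1 G_a^{-1}, \ G_a = \diag\{G,\ldots,G\},
\]
is locally ISS for every $\theta \in \Theta$. Moreover, the ellipsoid
\[
\mcr = \{x \in \bbr^{n_x} : x^T Q^{-1} x \leq 1\}
\]
lies in $\mcx$. If $x(0) \in \mcr$ and $w$ takes values in $\mcw$, then for all $k \geq 0$ we have $x(k) \in \mcr$ and
\begin{multline} \label{eqn:bound}
\|x(k)\| \leq \sqrt{\lambda_{\max}/\lambda_{\min}} \, (1-\mu)^{k/2} \|x(0)\| \\
+ \sqrt{\lambda_{\max}} \, \|w\|_\infty .
\end{multline}
\end{thm}

\vskip 1mm

\begin{proof}
Firstly, $Q>0$ because it is a diagonal block of \eqref{eqn:LMI1}. Let $V(x) = x^TQ^{-1}x$. Evaluating \eqref{eqn:LMI1} at $\col(1,-Q^{-1}x)$ gives $2h_i^T x \leq 1 + V(x)$, so $\mcr \subset \mcx$.

Next, \eqref{eqn:LMI2} is affine in $(x,\theta)$, so it holds at every point of $\mcx \times \Theta$. Fix such a point and evaluate \eqref{eqn:LMI2} at
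\[
\zeta = \col\big(z, \ \Pi(x)z, \ w, \ p, \ \Pi(x)p\big),
\]
with $z$, $w$, $p$ arbitrary. Since $\Omega(x)\zeta = 0$ by \eqref{eqn:Omega}, the terms in $L$ vanish, and what remains is
\begin{equation} \label{eqn:key}
2p^T s - p^T Q p \leq (1-\mu)(2z^T G z - z^T Q z) + \mu w^T w ,
\end{equation}
where, by \eqref{eqn:Pi},
\[
s = A G z + B_u\big(M_0 + M_1\Pi(x)\big)z + B_w w .
\]
If $Gz=0$, then \eqref{eqn:key} with $p=0$ and $w=0$ gives $z^TQz \leq 0$, so $z=0$. Thus $G$ is invertible.

Now choose
\[
z = G^{-1}x, \qquad p = Q^{-1}x_+ .
\]
The blocks of $\Pi(x)x$ are scalar multiples of $x$, so $\Pi(x)z = G_a^{-1}\Pi(x)x$, and hence $s = x_+$. The left side of \eqref{eqn:key} is then $V(x_+)$. Applying \eqref{eqn:square} to the right side gives
\begin{equation} \label{eqn:diss}
V(x_+) \leq (1-\mu)V(x) + \mu w^T w, \quad x \in \mcx .
\end{equation}

Finally, if $x \in \mcr \subset \mcx$ and $w \in \mcw$, then \eqref{eqn:diss} gives $V(x_+) \leq 1$, so $\mcr$ is invariant. Along a trajectory in $\mcr$, \eqref{eqn:diss} also gives $V(x_+) - \|w\|_\infty^2 \leq (1-\mu)\big(V(x) - \|w\|_\infty^2\big)$ at each step. Therefore
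\[
V(x(k)) \leq (1-\mu)^k V(x(0)) + \|w\|_\infty^2 .
\]
Using \eqref{eqn:eig} and taking square roots yields \eqref{eqn:bound}. By \eqref{eqn:eig}, $\mcr$ contains the ball of radius $\sqrt{\lambda_{\min}}$, so Definition~\ref{dfn:iss} holds with $\varrho = \min\{1,\sqrt{\lambda_{\min}}\}$.
\end{proof}

\vskip 1.5mm

\begin{rmk}
The proof shares with \cite{BCC23} the function $V$, the passage from the vertices to the polytope, and the cancellation of $L$ through \eqref{eqn:Omega}. It is simpler in three places.
\begin{itemize}
\item The inclusion $\mcr \subset \mcx$ takes one evaluation, in place of a Schur complement and a quoted test.
\item Inequality \eqref{eqn:diss} takes one evaluation. The auxiliary block matrices $\Pi_a$, $\Phi$, $G_d$ and $\Psi$ of \cite{BCC23} are not formed, and the congruence and the second Schur complement disappear. The matrix bound $-G^TQ^{-1}G \leq Q-G-G^T$ reduces to dropping the square in \eqref{eqn:square}.
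\item The conclusion comes from a scalar recursion, in place of \cite[Lemma~1]{BCC23}, which is stated there without proof.
\end{itemize}
\end{rmk}

\vskip 1mm

\begin{rmk}
Strictness of the LMIs was used only to obtain $Q>0$. Hence Theorem~\ref{thm:main} remains true with non-strict inequalities in \eqref{eqn:LMI1} and \eqref{eqn:LMI2}, provided that $Q>0$ is assumed. Also, \eqref{eqn:diss} involves a single time step and $V$ does not depend on $\theta$, so $\theta$ may vary arbitrarily in $\Theta$ with time.
\end{rmk}

\section{ILLUSTRATIVE EXAMPLE} \label{sec:ie}

The following example, which can be checked by hand, tests the input gain in \eqref{eqn:bound}. Fix $a \in (0,1)$ and take the open-loop unstable plant
\[
x_+ = \theta x + x^2 + u_1 + u_2 + d, \qquad |\theta - 2| \leq a/2,
\]
with $\mcx = [-2,2]$ and $\eta_u = \eta_d = 2\sqrt{2}/a$. Then $A_0 = \theta$, $A_1 = B_u = 1$, $\Pi = \Omega_0 = x$, $\Omega_1 = -1$, and $B_w = \frac{a}{2\sqrt{2}}[\,1 \;\; 1\,]$ has norm $a/2$. Choose $\mu = 1/2$, $Q=G=1$, $M_0=-2$, $M_1=-1$ and
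\[
L^T = \begin{bmatrix} 0 & \kappa & 0 & 0 & -1 & 0 \\ 1 & 0 & 0 & 0 & 0 & \kappa \end{bmatrix}, \qquad \kappa = \frac{1-a}{16}.
\]

Condition \eqref{eqn:LMI1} holds because $h_i = \pm 1/2$. Evaluating \eqref{eqn:LMI2} at an arbitrary vector $\col(z,\tilde z,w,p,\tilde p)$ gives
\begin{multline*}
-\tfrac12 z^2 - \tfrac12\|w\|^2 - p^2 + 2p\big((\theta-2)z + B_w w\big) \\
+ 2\kappa\tilde z(xz-\tilde z) + 2\kappa\tilde p(xp-\tilde p).
\end{multline*}
The fourth term is at most $a(\tfrac12 z^2 + \tfrac12\|w\|^2 + p^2)$. For $|x| \leq 2$, the last two terms are at most $\kappa(4z^2-\tilde z^2)$ and $\kappa(4p^2-\tilde p^2)$. The total is therefore at most
\[
-(1-a)\big(\tfrac14 z^2 + \tfrac12\|w\|^2 + \tfrac34 p^2\big) - \kappa(\tilde z^2 + \tilde p^2),
\]
which is negative for every nonzero vector. Thus \eqref{eqn:LMI2} holds.

Theorem~\ref{thm:main} yields $u_1 = -2x - x^2$ and $\mcr = [-1,1]$. For $x(0) \in \mcr$ and $\|w\|_\infty \leq 1$, it gives
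\[
|x(k)| \leq 2^{-k/2}|x(0)| + \|w\|_\infty .
\]
Now take $\theta = 2 + a/2$, $x(0)=0$ and $w \equiv \col(1,1)/\sqrt{2}$. The closed loop is $x_+ = \frac{a}{2}(x+1)$, so $x(k) \to a/(2-a)$. This limit tends to $1$ as $a \to 1$. Hence the gain $\sqrt{\lambda_{\max}}$ in \eqref{eqn:bound} cannot be replaced by $c\sqrt{\lambda_{\max}}$ with a universal constant $c<1$.

\section{CONCLUDING REMARKS} \label{sec:cr}

This paper has proved the robust design theorem of \cite{BCC23} in full, by evaluating its two LMIs at explicit vectors and iterating one scalar inequality. Whenever the LMIs hold, the argument gives an explicit ISS estimate on the whole invariant ellipsoid for inputs in $\mcw$, including when the parameter varies in time. As in \cite{BCC23}, the result is a sufficient condition for local stability, and it makes no claim about the performance gained by training the ESN.

\end{document}
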